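# Beyond the Proximal Hull: Sharp Bounds, Selection and Iterated Logarithms for the Induced Energy of a Bayes Denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) reconstruction with a minimum mean-square error denoiser is regularized by an induced energy $R_t$. Liang, Wen and Lu showed that, for modes at distances of order $\lambda$, $R_t$ is the proximal hull of the maximum a posteriori (MAP) energy up to $o(\lambda^2)$. They left open the rate, a non-asymptotic version for general priors, and selection among higher modes and on manifolds. We describe the remainder at three levels. For general priors we prove global non-asymptotic bounds, which replace $o(\lambda^2)$ by $O(\log\lambda)$, with optimal constants, for every Hölder potential. For $C^2$ potentials we find the limit of the remainder at every point and derive selection scores that cover higher modes, bridges and manifolds. For real-analytic potentials, with no nondegeneracy assumption, the remainder is a finite linear combination of $\log\lambda$, $\log\log\lambda$, $\log\log\log\lambda,\dots$ up to a bounded term. Logarithms of every depth occur, already for polynomials.

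## 1 Introduction

A PnP method solves a linear inverse problem by alternating a data step with a Gaussian denoiser. Suppose that the denoiser is the posterior mean of a prior $\pi=e^{-G}$ at noise variance $t$. It is then the proximal map of $tR_t$ for an *induced energy* $R_t$ [2], and the fixed points of the method are the critical points of $\frac12|Au-y|^2+\alpha R_t(u)$. MAP estimation uses $G$ in place of $R_t$. To compare the two reconstructions, one has to compare the two energies.

Liang, Wen and Lu [1] did so at leading order. Consider priors whose modes keep their shape while their distances grow like $\lambda$, with MAP energy $G_\lambda$. Their Theorem 4.7 states that
$$R_t(\lambda v)=h_t(G_\lambda)(\lambda v)+o(\lambda^2),\tag{1}$$
where $h_t$ is the proximal hull. They bound the error for finite Gaussian mixtures and their bounded perturbations. Their Theorem 4.10 breaks ties among finitely many nondegenerate global modes that fit the data. Open problems 2 and 3 of [1] ask for a quantitative form of (1) for general priors, and for a selection theory that includes higher modes and nonisolated minima. This paper addresses these questions by analyzing the remainder in (1).

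### Main results

*Non-asymptotic bounds.* Put $H_t=h_tG-\frac n2\log(2\pi t)$. If $\Delta G\le nL$, then on all of $\mathbb R^n$
$$-\frac n2\log\frac{2eR_t}{n}\le R_t-H_t\le\frac n2\log(1+tL)$$
(Theorem 3.1). No separation, mixture structure or tail condition is needed. In (1), the error lies between $-n\log\lambda$ and $n(2/\beta-1)\log\lambda$, up to $O(1)$, for potentials of class $C^\beta$, $0<\beta\le2$. Both constants are attained (Corollary 3.2).

*The term of order one, and selection.* For every $C^2$ potential, the normalized remainder converges at every point to an explicit finite-dimensional free energy, possibly $-\infty$ (Theorem 4.1). Where the hull touches the potential nondegenerately, the expansion is locally uniform and gives selection scores. This condition holds automatically at the limiting decisions if the data are consistent with a global mode, or if the step size is below $\|A\|^{-2}$ (Theorem 4.2).

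*Iterated logarithms.* For every real-analytic potential, and more generally every locally subanalytic one, and for every $v$,
$$R_t(\lambda v)=h_t(G_\lambda)(\lambda v)+a_1\log\lambda+a_2\log_2\lambda+\dots+a_K\log_K\lambda+O(1).\tag{2}$$
Here $\log_k$ is the $k$-fold logarithm. The optimal values of the reconstruction problems have expansions of the same form. For almost every $v$, the coefficient $a_1$ is given by a convex envelope of real log canonical thresholds (Theorem 5.1). Depth $K=n-1$ occurs in dimension $n$ (Example 5.2).

### Relation to existing work

The closest work is [1]. It builds on the proximal and envelope forms of the denoiser [2, 3] and on the Laplace limit of [4].

Up to a quadratic, $R_t$ is a Cramér transform, known in physics as an effective potential. The log-determinant in Theorem 4.1 is the familiar one-loop term, and summing over several saddle points is the standard formal treatment of a nonconvex potential [5, 6]. Theorem 4.1 gives rigorous versions, including at degenerate points and at transitions between cores and bridges. Selection by entropy and Hessian determinants is known for Gibbs measures [7], linear programs [8] and optimal transport [9]. The step-size argument in Theorem 4.2(iii) follows Carlsson [10].

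The logarithm of a Laplace integral with a fixed analytic phase contains only $\log\lambda$ and $\log\log\lambda$ between its leading term and its bounded part [11, 12]. The deeper logarithms in (2) are created by the Legendre transform, and we know of no earlier expansion of this form. The proof uses a two-sided variant of the volume formula of [13] and the tools listed in Appendix B. Its half-space argument is related to comparisons between Cramér transforms and half-space depth for log-concave measures [14].

| question | in [1] | here |
|---|---|---|
| non-asymptotic bound | Gaussian mixtures and bounded perturbations | general priors, Theorem 3.1 |
| error in (1) | $o(\lambda^2)$ | sharp $O(\log\lambda)$ for Hölder potentials, Corollary 3.2 |
| selection | isolated nondegenerate global modes | also higher modes, bridges and manifolds, Theorem 4.2 |
| all divergent terms | not treated | analytic potentials, Theorem 5.1 |

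### Organization

Section 2 fixes notation and recalls known facts. Section 3 proves the non-asymptotic bounds, Section 4 treats the term of order one and the decisions, and Section 5 treats analytic potentials. Section 6 lists what remains open. The longer proofs are in the appendices.

## 2 The induced energy and its remainder

### 2.1 Setting and notation

Fix $t>0$. A *prior* is a probability density $\pi=e^{-G}$ on $\mathbb R^n$, with $G$ Borel, locally bounded and bounded below. Stars denote convex conjugates. The induced energy and the proximal hull are
$$R_t(u)=\sup_\theta\Big\{\langle\theta,u\rangle-\log\!\int e^{\langle\theta,x\rangle-|x|^2/2t}\pi(dx)\Big\}-\frac{|u|^2}{2t},\qquad h_tG=\Big(G+\frac{|\cdot|^2}{2t}\Big)^{**}-\frac{|\cdot|^2}{2t}.$$
The *prior force* is $W_t=\nabla R_t$.

The asymptotic results concern the family of [1],
$$\pi^\lambda(x)=e^{-G_\lambda(x)}=Z_\lambda^{-1}\rho_\lambda(x/\lambda)\,e^{-\lambda^2g(x/\lambda)}.\tag{3}$$
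The *potential* $g$ is continuous, with $\min g=0$ and $g\ge c_0|\cdot|^2-c_1$ for some $c_0>0$. The measurable factors $\rho_\lambda$ lie between two positive constants. Put $N=\lambda^2$, $F=g+|\cdot|^2/2t$, $b_N=\frac n2\log\frac N{2\pi t}$, and
$$\Lambda_N(\theta)=\log\int\rho_\lambda\, e^{N(\langle\theta,x\rangle-F(x))}dx,\qquad J_N(v)=\sup_\theta\{N\langle\theta,v\rangle-\Lambda_N(\theta)\}.$$
The *remainder* is
$$\mathcal E_\lambda(v):=R_t(\lambda v)-\lambda^2h_tg(v)-\log Z_\lambda+\tfrac n2\log(2\pi t)=J_N(v)-NF^{**}(v)-b_N,\tag{4}$$
where the second form follows by rescaling. Since $h_t$ is monotone and commutes with constants, $h_t(G_\lambda)(\lambda v)=\lambda^2h_tg(v)+\log Z_\lambda+O(1)$. The error in (1) is therefore $\mathcal E_\lambda(v)+O(1)$. Replacing $\rho_\lambda$ by $1$ changes $\mathcal E_\lambda$ by $O(1)$. All these bounds are uniform in $v$.

For $\nu\in\operatorname{ran}A$ and $\alpha>0$ let $f(v)=|Av-\nu|^2/2\alpha$. For $\alpha=0$ let $f$ be zero on the fiber $\{Av=\nu\}$ and $+\infty$ elsewhere. The PnP *decisions* for the datum $\lambda\nu$ are the points $\lambda v$, where $v$ minimizes
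$$\lambda^2(f+h_tg)+\mathcal E_\lambda.\tag{5}$$
The letter $C$ denotes constants independent of $\lambda$.

### 2.2 Known structure

**Proposition 2.1** (see [1, Prop. 2.2 and proof of Thm. 4.7] and [15]).

(i) *(Variational form.)* $R_t(u)$ is the minimum of $\mathrm{KL}(q\|\pi)+\mathbb E_q|X-u|^2/2t$ over laws $q$ with mean $u$. It is attained at a posterior $q\propto e^{\langle\theta,x\rangle-|x|^2/2t}\pi$. Likewise, $J_N(v)$ is the minimum of $\int(NF-\log\rho_\lambda+\log q)\,dq$ over densities with mean $v$.

(ii) *(Leading order.)* Locally uniformly, $\Lambda_N/N\to F^*$ and $\mathcal E_\lambda/N\to0$. Moreover $h_tg+\mathcal E_\lambda/N\ge c_0|\cdot|^2-C$.

(iii) *(Blends.)* Every $v$ has a *blend*: finitely many distinct points $x_j$, with weights $p_j>0$ of sum one, such that $\sum p_jx_j=v$ and $\sum p_jF(x_j)=F^{**}(v)$. The $x_j$ stay bounded when $v$ does.

Part (i) needs no moment condition on $\pi$. The Gaussian factor makes the log-partition function finite, and positivity of $\pi$ makes it superlinear, so the supremum defining $R_t$ is attained.

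For $\theta\in\partial F^{**}(v)$, define the *gap* and the *contact set* by
$$\phi(x)=F(x)-F^{**}(v)-\langle\theta,x-v\rangle\ge0,\qquad M=\{\phi=0\}.$$
The blends at $v$ are the convex combinations of points of $M$ that equal $v$. Outside any neighborhood of $M$ we have $\phi\ge(1+|x|^2)/C$. By (4),
$$e^{-\mathcal E_\lambda(v)}=e^{b_N}\inf_\xi\int\rho_\lambda(x)\,e^{\langle\xi,x-v\rangle-N\phi(x)}dx.\tag{6}$$

## 3 Non-asymptotic bounds for general priors

We begin with a single prior, with no separation parameter. Recall that $H_t=h_tG-\frac n2\log(2\pi t)$.

**Theorem 3.1** (The induced energy and the hull). *For every prior and every $t>0$, the following hold on $\mathbb R^n$.*

(i) *(Lower bound.)* $R_t-H_t\ge-\frac n2\log(2eR_t/n)$. *In particular,* $R_t-H_t\ge-\frac n2\log\max\{1,2eH_t/n\}$.

(ii) *(Upper bound.) Let $\omega(s)=\sup_x\{\mathbb E\,G(x+\sqrt s\,\xi)-G(x)\}$ with $\xi$ standard Gaussian. For every $s>0$,*
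$$R_t-H_t\le\omega(s)+\tfrac n2\big(\tfrac st-1-\log\tfrac st\big).$$
*If $G\in C^2$ and $\Delta G\le nL$ with $L\ge0$, then $R_t-H_t\le\frac n2\log(1+tL)$.*

(iii) *(Mixtures.) If $\pi$ is a mixture of $k$ log-concave densities, then $R_t-H_t\ge-\log k$.*

(iv) *(Forces.) If $G\in C^2$ and $\nabla^2G\preceq LI$ with $L\ge0$, then $h_tG$ is $C^1$ and*
$$|W_t-\nabla h_tG|^2\le n\Big(L+\frac1t\Big)\log\frac{2e(1+tL)R_t}{n}.$$

*Proof.* In this proof $F=G+|\cdot|^2/2t$ and $J=R_t+|\cdot|^2/2t$. The function $J$ is convex.

(i) Let $q$ be the posterior with mean $u$, and let $V=\mathbb E_q|X-u|^2$. By Jensen's inequality and the Gaussian bound on entropy,
$$J(u)=\int F\,dq+\int\log q\,dq\ge F^{**}(u)-\tfrac n2\log(2\pi eV/n).$$
Relative entropy is nonnegative, so Proposition 2.1(i) gives $V\le2tR_t(u)$. This proves the first bound. The second is trivial where $R_t\ge H_t$ and follows from the first elsewhere.

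(ii) The test law $\mathcal N(x,sI)$ gives
$$J(x)\le F(x)+\omega(s)+\frac{ns}{2t}-\frac n2\log(2\pi es)\qquad\text{for all }x.$$
Since $J$ is convex, $F$ may be replaced by $F^{**}$, which is the first claim. If $\Delta G\le nL$, then $G-\frac L2|\cdot-x|^2$ is superharmonic, so $\omega(s)\le nLs/2$. Take $s=t/(1+tL)$.

(iii) Write $e^{-F}=\sum_{j=1}^ke^{-F_j}$, with each $F_j$ strongly convex of modulus $1/t$. Since $F_j\ge F$,
$$\int e^{\langle\theta,x\rangle-F_j}dx\le(2\pi t)^{n/2}e^{F_j^*(\theta)}\le(2\pi t)^{n/2}e^{F^*(\theta)}.$$
Sum over $j$, take logarithms and conjugate.

(iv) The value $h_tG(u)$ is the infimum of $\sum p_j[G(u+y_j)+|y_j|^2/2t]$ over finite convex combinations with $\sum p_jy_j=0$. Hence $h_tG$ is $L$-semiconcave. It is also semiconvex, and therefore $C^1$.

The function $\psi=H_t-R_t+\frac n2\log(1+tL)$ is $(L+1/t)$-semiconcave, and it is nonnegative by (ii). Evaluating it at $u-\nabla\psi(u)/(L+1/t)$ gives $|\nabla\psi|^2\le2(L+1/t)\psi$. Now bound $\psi$ by (i). ∎

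The hypothesis of (iv) holds with $L=1/s$ for every prior $\mu*\mathcal N(0,sI)$, where $\mu$ may be heavy-tailed or supported on a manifold. For a mixture of $k$ Gaussians with covariances $\succeq sI$, we obtain
$$-\log k\le R_t-H_t\le\tfrac n2\log(1+t/s).$$
Unlike the constant of [1, Thm. 4.7(iii)], these bounds do not depend on the weights. Part (iv) shows that every PnP fixed point, whether or not it is a minimizer, is approximately stationary for the hull problem.

For $1<\beta\le2$, we say that $g$ is $C^\beta$ if $\nabla g$ is locally $(\beta-1)$-Hölder. For $\beta\le1$ we mean that $g$ is locally $\beta$-Hölder.

**Corollary 3.2** (The optimal rate). *In (3), let $g$ be $C^\beta$ with $0<\beta\le2$. Then, uniformly for $v$ in compact sets,*
$$-n\log\lambda-C\le R_t(\lambda v)-h_t(G_\lambda)(\lambda v)\le n\Big(\frac2\beta-1\Big)\log\lambda+C.$$
*The lower bound needs only continuity of $g$. Both coefficients of $\log\lambda$ are attained.*

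*Proof.* We may take $\rho_\lambda=1$, so that $\mathcal E_\lambda(v)=(R_t-H_t)(\lambda v)$. Since $R_t(\lambda v)=O(\lambda^2)$, Theorem 3.1(i) gives the lower bound.

For the upper bound, take a blend at $v$. Testing with the uniform law on the ball of radius $N^{-1/\beta}$ about $x_j$ gives $J_N(x_j)\le NF(x_j)+\frac n\beta\log N+C$. Convexity of $J_N$ and (4) finish the proof of the bound.

For even $g$ and $v=0$, we may take $\theta=0$, and the infimum in (6) is at $\xi=0$. Thus $g=|x|^\beta+|x|^2$ attains the upper bound. The lower bound is attained by $g=a(|x|^2-1)_+^3-|x|^2/2t+\mathrm{const}$ with $a>0$, because the integral in (6) then tends to the volume of the unit ball. ∎

The constants of Theorem 3.1 are also sharp. Isotropic Gaussians give equality in the second bound of (ii). In the last example above, let $\lambda\to\infty$ and then $a\to\infty$. The slack in (i) at the origin tends to
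$$\log\big[\Gamma(1+\tfrac n2)(2e/n)^{n/2}\big]=\tfrac12\log(\pi n)+O(1/n).$$
Hence $2e$ cannot be replaced by a smaller number that is valid in all dimensions.

## 4 The term of order one and decisions on fibers

In this section $\rho_\lambda\to\rho$ locally uniformly, with $\rho$ continuous.

### 4.1 The free energy of a blend

Call $v$ *smooth* if $g$ is $C^2$ near a contact set $M$ of $v$. In that case $\theta=\nabla F(x_j)$ for any point $x_j$ of a blend, so $\theta$ and $M$ are unique. The matrix $I+t\nabla^2g$ is positive semidefinite on $M$. Call $v$ *regular* if it is smooth and this matrix is positive definite on $M$. The set $M$ is then finite.

Define
$$c(x)=\tfrac12\log\det\big(I+t\nabla^2g(x)\big)-\log\rho(x),\qquad r_t(v)=\inf_{\text{blends at }v}\ \sum_jp_j\big(c(x_j)+\log p_j\big),$$
with $\log0=-\infty$. Let $c_\lambda$ be defined like $c$, with $\rho_\lambda$ in place of $\rho$.

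**Theorem 4.1** (The limit of the remainder).

(i) *(Pointwise.) At every smooth $v$, $\mathcal E_\lambda(v)\to r_t(v)\in[-\infty,\infty)$. If $g\in C^2$, this covers every $v$.*

(ii) *(Uniform.) Let $v_0$ be regular. There are disjoint closed balls $B_j$ about its contact points and an open neighborhood $U$ of $v_0$ such that, uniformly on $U$,*
$$\lambda^2h_tg+\mathcal E_\lambda=\mathcal S_\lambda+o(1),$$
*where*
$$\mathcal S_\lambda(v)=\inf\sum_jp_j\Big[\lambda^2\Big(g(x_j)+\frac{|x_j-v|^2}{2t}\Big)+c_\lambda(x_j)+\log p_j\Big].\tag{7}$$
*The infimum is over probability vectors $p$ and points $x_j\in B_j$ with $\sum p_jx_j=v$, and $0\log0=0$. If near $M$ the potential is $C^4$ and $\log\rho_\lambda$ is bounded in $C^2$, the error is $O(\lambda^{-2})$.*

Each point of a blend pays for its curvature, and the blend gains its mixing entropy. Weights may vanish in (7), so the expansion remains uniform where a core turns into a bridge. The proof is in Appendix A.

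### 4.2 Decisions among higher modes and on manifolds

Let $\nu_\lambda\to\nu$ in $\operatorname{ran}A$ and $\alpha_\lambda\to\alpha$ in $[0,\infty)$, with corresponding data terms $f_\lambda$ and $f$. Let $\lambda v_\lambda$ be PnP decisions for $f_\lambda$, and put $\mathcal M=\arg\min(f+h_tg)$.

**Theorem 4.2** (Selection). *We have $\operatorname{dist}(v_\lambda,\mathcal M)\to0$, and the following hold.*

(i) *(Scores.) Suppose that every point of $\mathcal M$ is regular. Cover $\mathcal M$ by finitely many neighborhoods $U_i$ from Theorem 4.1(ii), with functions $\mathcal S^i_\lambda$ and errors at most $\epsilon_\lambda$. Define the scores $S_i=\inf_{U_i}(\lambda^2f_\lambda+\mathcal S_\lambda^i)$. For large $\lambda$, the point $v_\lambda$ lies in some $U_i$, and for each such $i$*
$$S_i\le(\lambda^2f_\lambda+\mathcal S^i_\lambda)(v_\lambda)\le\min_lS_l+2\epsilon_\lambda.$$

(ii) *(Ties.) Suppose that $f_\lambda=f$ and that every point of $\mathcal M$ is smooth. Then every regular accumulation point of $v_\lambda$ minimizes $r_t$ on $\mathcal M$.*

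(iii) *(Automatic regularity.) Let $g\in C^2$. Suppose that $\alpha>t\|A\|^2$, or that the fiber $\{Av=\nu\}$ meets $\{g=0\}$. Then $\mathcal M=\arg\min(f+g)$, and each $v\in\mathcal M$ is regular, with $M=\{v\}$ and $r_t(v)=c(v)$. Uniformly near $\mathcal M$,*
$$R_t(\lambda v)=G_\lambda(\lambda v)+\tfrac12\log\det\big(I+t\nabla^2g(v)\big)-\tfrac n2\log(2\pi t)+o(1).\tag{8}$$

*Proof.* For $v\in\mathcal M$, compare $v_\lambda$ with $v+A^\dagger(\nu_\lambda-\nu)$, where $f_\lambda$ tends to $f(v)$. By Proposition 2.1(ii), the points $v_\lambda$ are bounded and their accumulation points lie in the compact set $\mathcal M$. Part (i) now follows from Theorem 4.1(ii).

(ii) By (5), $\mathcal E_\lambda(v_\lambda)\le\mathcal E_\lambda(v)$ for every $v\in\mathcal M$. Hence $\limsup\mathcal E_\lambda(v_\lambda)\le\inf_{\mathcal M}r_t$.

Let $v_\lambda\to\bar v$ along a sequence, with $\bar v$ regular. For near-minimizers $(p,x)$ in (7),
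$$\mathcal E_\lambda(v_\lambda)=N\Big[\sum p_jF(x_j)-F^{**}(v_\lambda)\Big]+\sum p_j\big(c(x_j)+\log p_j\big)+o(1).$$
The bracket is nonnegative, the last sum is bounded, and the left side is bounded above. So the bracket tends to zero, and every limit of $(p,x)$ is a blend at $\bar v$ once zero weights are dropped. Therefore $\liminf\mathcal E_\lambda(v_\lambda)\ge r_t(\bar v)$.

(iii) Let $\alpha>t\|A\|^2$ and $v\in\mathcal M$, and put $\theta=v/t-\nabla f(v)$. Minimality of $v$ reads
$$F^{**}(x)-F^{**}(v)-\langle\theta,x-v\rangle\ge\frac{|x-v|^2}{2t}-\frac{|A(x-v)|^2}{2\alpha}.$$
Thus $\theta\in\partial F^{**}(v)$ and $\phi\ge|\cdot-v|^2/C$.

In the second case $\mathcal M=\{Av=\nu,\ g=0\}$, because $h_tg$ is nonnegative and has the same zeros as $g$ [1, Lemma 4.6]. Here $\theta=v/t$ gives $\phi=g+|\cdot-v|^2/2t$.

In both cases the nonempty set $M$ equals $\{v\}$, so $h_tg(v)=g(v)$, and $\nabla^2F(v)\succ0$. Since $h_tg\le g$, it follows that $\mathcal M=\arg\min(f+g)$. Formula (8) is (7) with a single ball. ∎

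A forward–backward step $\gamma$ gives $\alpha=t/\gamma$, so the first condition in (iii) is $\gamma\|A\|^2<1$. The minimizers of $f+g$ may then have any height and be arbitrarily degenerate. For fixed data, PnP selects among them by the smallest value of $c$.

On a union of manifolds with nondegenerate normal Hessians, this extends the height-to-mass transition of [1]. As $t\to0$, $c\to-\log\rho$, which ranks points by height. As $t\to\infty$, on a manifold of codimension $k$,
$$c=\tfrac k2\log t+\tfrac12\log\det\nabla^2_\perp g-\log\rho+o(1).$$
This ranks first by dimension and then by mass per unit volume of the manifold.

**Example 4.3** (Wells of arbitrary heights). Let $g=\min_jg_j$ for finitely many convex $C^2$ functions, no two of whose graphs are tangent. At a contact point $x$, every active $g_j$ has gradient $\theta-x/t$, so only one is active. Hence every $v$ is regular, and Theorem 4.2(i)–(ii) applies for all $t$, $A$, $\nu$ and $\alpha$. A higher well that is not a proximal point enters through the blends in (7).

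## 5 Analytic potentials: iterated logarithms

At singular points the remainder can diverge. We now find the form of all divergent terms, for arbitrary $\rho_\lambda$ as in (3).

*Subanalytic* will mean globally subanalytic. A function is *locally subanalytic* if its restriction to each closed ball is subanalytic. Examples are real-analytic functions, semialgebraic functions, and their finite sums, minima and maxima. For such a potential and $x\in M$, put
$$\kappa(x)=\lim_{\delta\downarrow0}\ \lim_{s\downarrow0}\frac{\log\operatorname{vol}\big(B(x,\delta)\cap\{\phi\le s\}\big)}{\log s}.$$
For analytic $g$, this is the real log canonical threshold of $\phi$ at $x$ [12].

**Theorem 5.1** (Expansion up to a bounded term). *In (3), let $g$ be locally subanalytic.*

(i) *(All divergent terms.) Let $S$ be a nonempty compact subanalytic set, and let $f$ be any continuous subanalytic function on $S$. There are $K<\infty$ and real numbers $a_1,\dots,a_K$ such that*
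$$\min_S\big\{\lambda^2(f+h_tg)+\mathcal E_\lambda\big\}=\lambda^2\min_S(f+h_tg)+\sum_{k=1}^Ka_k\log_k\lambda+O(1).$$
*In particular, taking $S=\{v\}$ gives (2) at every $v$.*

(ii) *(The first coefficient.) For almost every $v$, the coefficient in (2) is*
$$a_1(v)=2\min_{\text{blends at }v}\ \sum_jp_j\kappa(x_j)-n.$$

The proof is in Appendix B. Since the rescaled decisions stay bounded, (i) covers both penalized and fiber-constrained reconstruction.

It also gives a selection rule without regularity. For fixed data, cover $\mathcal M$ by the interiors of finitely many disjoint compact subanalytic sets, each meeting $\mathcal M$. Apply (i) to each of them, intersected with the fiber if $\alpha=0$. For large $\lambda$, the decisions lie in the sets whose sequence $(a_1,a_2,\dots)$ is lexicographically smallest.

The next example shows that $K$ cannot be bounded independently of the dimension.

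**Example 5.2** (Logarithms of every depth). Let $n\ge2$, and let $e_k$ be the standard basis. Put
$$\phi_0=x_1^4+x_n^4+\sum_{1<j<n}x_j^2,\qquad\phi_1=|x-e_1|^2,$$
$$\phi_k=\big((x_{k-1}+1)^2+x_n^2-1\big)^2+(x_k-1)^2+\sum_{j\ne k-1,k,n}x_j^2\qquad(2\le k\le n-1).$$
Let $g=\prod_{k=0}^{n-1}\phi_k-|x|^2/2t+\mathrm{const}$ and $v=(e_1+\dots+e_{n-1})/n$. Then
$$\mathcal E_\lambda(v)=-\Big(1-\frac1n\Big)\log\lambda+\frac1{2n}\sum_{k=2}^{n-1}\log_k\lambda+O(1).$$

*Proof.* Take $\rho_\lambda=1$. The zero sets $M_k$ of the $\phi_k$ are disjoint. They are $\{0\}$, $\{e_1\}$ and circles through $e_2,\dots,e_{n-1}$. Thus $v$ lies in their convex hull, and the gap for $\theta=0$ is $\phi=\prod\phi_k$. Near $M_k$ it is comparable to $\phi_k$.

Put $\xi_1=\log\lambda$, $\xi_k=\frac12\log\xi_{k-1}$ for $2\le k\le n-1$, and $\xi_0=\xi_n=0$. We must show that
$$\mathcal E_\lambda(v)=-\log\lambda+\frac1n\sum_k\xi_k+O(1).$$

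For the lower bound, use $\xi=(\xi_1,\dots,\xi_n)$ in (6). Since $|\xi|=O(\log\lambda)$, the contributions to $\int e^{\langle\xi,x\rangle-N\phi}dx$ of neighborhoods of $M_0$, $M_1$ and $M_k$ are at most constant multiples of
$$\lambda^{1-n},\qquad\lambda^{-n}e^{\xi_1},\qquad\lambda^{1-n}e^{\xi_k}\int_{-\pi}^{\pi}e^{\xi_{k-1}(\cos\vartheta-1)}d\vartheta.$$
Each is $O(\lambda^{1-n})$, and the rest of the integral is exponentially small. This gives the lower bound.

For the upper bound, let $Y_k=\{\phi_k\le1/N\}$, intersected with $\{x_{k-1}\ge-1/\xi_{k-1}\}$ when $k\ge2$. The volume of $Y_k$ is comparable to $\lambda^{1-n}e^{-\xi_k}$. By symmetry, the barycenters are $0$, $e_1$ and $e_k-\eta_ke_{k-1}$, with $|\eta_k|\le1/\xi_{k-1}$. Define
$$p_{n-1}=\tfrac1n,\qquad p_k=\tfrac1n+\eta_{k+1}p_{k+1}\quad(1\le k\le n-2),\qquad p_0=1-\sum_{k\ge1}p_k.$$
For large $\lambda$ these weights are positive, they average the barycenters to $v$, and $p_k\xi_k=\xi_k/n+O(1)$. Uniform test laws on the $Y_k$ and convexity of $J_N$ give
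$$\mathcal E_\lambda(v)+b_N\le C-\sum_k p_k\log\operatorname{vol}Y_k,$$
which is the upper bound. ∎

In this example, holding the mean fixed forces a tilt of size $\log\lambda$. That tilt confines the posterior to a short arc of the next circle. Restoring the weight of this circle takes a tilt of size $\log\log\lambda$, and the effect repeats.

## 6 Conclusions and open problems

For Hölder potentials, the induced energy differs from the proximal hull by at most a logarithm. At regular points the difference is an explicit free energy, which selects among modes, bridges and points of a manifold. For analytic potentials its divergent part is always a finite sum of iterated logarithms.

Three questions remain.

1. *Depth.* We do not know the largest possible $K$ in dimension $n$, or a geometric formula for $a_k$ when $k\ge2$.
2. *Singular ties.* The bounded term in Theorem 5.1 is not identified, and it is not claimed to be uniform in $v$. It would decide between singular candidates with equal coefficients.
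3. *Algorithms.* The selection results concern global minimizers for exact denoisers. They do not determine which fixed point an iteration reaches.

## Appendix A. Proofs for Section 4

The following observation is used in both appendices.

**Lemma A.1** (Localization). *Let $Q$ be a closed ball with center $\theta_0$. Suppose that for some $\delta>0$, all $v\in U$ and all $\theta\in\partial Q$,*
$$\langle\theta,v\rangle-F^*(\theta)\le\langle\theta_0,v\rangle-F^*(\theta_0)-\delta.$$
*Let $\tilde\Lambda_N$ be convex, with $|\tilde\Lambda_N-\Lambda_N|\le\epsilon_N=O(1)$ on $Q$. Then for large $N$ and all $v\in U$, the value $\sup_\theta\{N\langle\theta,v\rangle-\tilde\Lambda_N(\theta)\}$ is within $\epsilon_N$ of $J_N(v)$.*

*Proof.* By Proposition 2.1(ii), both concave objectives are smaller on $\partial Q$ than at $\theta_0$. Both suprema may therefore be restricted to $Q$. ∎

**Proof of Theorem 4.1.**

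*Strategy.* For (i), a growing tilt removes the contact points that no blend uses. For (ii), we apply Laplace's method uniformly in $\theta$ and then conjugate.

*Step 1: upper bound in (i).* Fix a blend and $\eta>0$. On small disjoint balls about the $x_j$, and for large $\lambda$,
$$\phi(x)\le\tfrac12\big\langle x-x_j,(\nabla^2F(x_j)+\eta I)(x-x_j)\big\rangle,\qquad\rho_\lambda\ge e^{-\eta}\rho(x_j).$$
Put $c_j^\eta=\frac12\log\det(t\nabla^2F(x_j)+t\eta I)-\log\rho(x_j)+\eta$. The balls and the quadratic bounds are symmetric about the $x_j$. So, uniformly in $\xi$, the integral in (6) multiplied by $e^{b_N}$ is at least
$$(1-o(1))\sum_je^{\langle\xi,x_j-v\rangle-c_j^\eta}\ge(1-o(1))\exp\Big(-\sum_jp_j(c_j^\eta+\log p_j)\Big).$$
The last step is Jensen's inequality with the weights $p_j$. Letting $\eta\to0$ and optimizing the blend gives $\limsup\mathcal E_\lambda(v)\le r_t(v)$.

*Step 2: separating the unused contact points.* We may now assume $r_t(v)>-\infty$. Let $M'$ be the set of points that occur in some blend at $v$. Then $\nabla^2F\succ0$ on $M'$, so these points are isolated in $M$.

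By averaging finitely many blends, we obtain one whose points span $\operatorname{aff}M'$. Hence for every $x\in\operatorname{aff}M'$ we can write $v=\epsilon x+(1-\epsilon)x'$, with $\epsilon>0$ and $x'\in\operatorname{conv}M'$.

This has two consequences. First, $M'=M\cap\operatorname{aff}M'$, so $M'$ is compact and therefore finite, and $M''=M\setminus M'$ is compact. Second, $\operatorname{conv}M''$ does not meet $\operatorname{aff}M'$. By strict separation, there is a vector $z$ with $\langle z,x-v\rangle=0$ on $M'$ and $\langle z,x-v\rangle\le-2$ on $M''$.

*Step 3: lower bound in (i).* Fix $\xi$ and use the tilt $\xi+N^{1/4}z$ in (6). A neighborhood of $M''$ contributes $O(e^{b_N-N^{1/4}})$. The region away from $M$ contributes an exponentially small amount. Near $x_j\in M'$, substitute $x=x_j+y/\sqrt N$; the added tilt becomes $N^{-1/4}\langle z,y\rangle$. Dominated convergence gives
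$$\liminf\mathcal E_\lambda(v)\ge-\log\sum_{x_j\in M'}e^{\langle\xi,x_j-v\rangle-c(x_j)}.$$
By the conjugacy of entropy and log-sum-exp, the supremum of the right side over $\xi$ is $r_t(v)$.

*Step 4: uniform Laplace approximation.* Let $v_0$ be regular, with subgradient $\theta_0$. Choose the balls $B_j$ so small that $\nabla^2F\succ0$ on them. For $\theta$ in a small ball $Q$ about $\theta_0$, the maximizer $x_j(\theta)$ of $\langle\theta,\cdot\rangle-F$ on $B_j$ stays away from $\partial B_j$. The complement of the balls carries an exponentially small fraction of $e^{\Lambda_N(\theta)}$.

The substitution $x=x_j(\theta)+y/\sqrt N$ gives, uniformly on $Q$,
$$\Lambda_N(\theta)+b_N=\log\sum_j\exp\big\{N\langle\theta,x_j(\theta)\rangle-NF(x_j(\theta))-c_\lambda(x_j(\theta))\big\}+o(1).$$
Under the $C^4$ hypothesis the error is $O(1/N)$, because the terms of order $N^{-1/2}$ are odd in $y$.

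Under that hypothesis put $\tilde c=c_\lambda$. Otherwise let $\tilde c$ be a smooth function within $\eta$ of $c$ on the balls. In both cases $\tilde c$ is bounded in $C^2$. By strong convexity of $F$, the maximum of $N\langle\theta,\cdot\rangle-NF-\tilde c$ on $B_j$ is within $O(1/N)$ of its value at $x_j(\theta)$. Hence $\Lambda_N+b_N$ agrees on $Q$ with
$$\tilde\Lambda(\theta)=\log\sum_j\exp\max_{x\in B_j}\{N\langle\theta,x\rangle-NF(x)-\tilde c(x)\},$$
up to $O(1/N)$ in the first case and $\eta+o(1)$ in the second.

*Step 5: conjugation.* Let
$$\tilde J(v)=\min\sum_jp_j[NF(x_j)+\tilde c(x_j)+\log p_j],$$
with the constraints of (7). For large $N$, $NF+\tilde c$ is convex on each $B_j$. The objective is then convex in the variables $(p_j,p_jx_j)$, so $\tilde J$ is convex. It is lower semicontinuous by compactness. Direct maximization gives $\tilde J^*(N\theta)=\tilde\Lambda(\theta)$.

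Since $\theta_0$ is the unique maximizer of $\langle\cdot,v_0\rangle-F^*$, Lemma A.1 applies to $\tilde\Lambda-b_N$ on a neighborhood $U$ that does not depend on $\eta$. Thus $J_N-b_N=\tilde J$ on $U$, up to the errors of Step 4. Subtract $N|v|^2/2t$ and let $\eta\to0$. This proves (ii). ∎

## Appendix B. Proofs for Section 5

*Strategy.* We replace $J_N$, up to $O(1)$, by a minimum over a subanalytic family whose objective contains logarithms and double logarithms. One factor of the expansion can then be split off, leaving a problem of the same kind with a parameter comparable to $\log N$. We repeat this step, and use the theory of logarithmic-exponential series to show that the expansion terminates.

Throughout, $\rho_\lambda=1$ and $\ell(\psi)=1+\log\psi$. The symbol $\asymp$ means comparability up to constant factors. *Definable* means definable in $\mathbb R_{\mathrm{an,exp}}$. We use the following published results.

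**(T1) Preparation** (Lion–Rolin and Parusiński; see [16, Thm. 2.4]). Given finitely many subanalytic functions of $(w,y)\in\mathbb R^d\times\mathbb R$, their domain has a finite partition into subanalytic graphs and bands $\{a(w)<y<b(w)\}$. On each band there is a subanalytic center $\zeta(w)\notin(a(w),b(w))$ with the following property. Each function equals $A(w)|y-\zeta(w)|^r$ times a factor between two positive constants, where $A$ is subanalytic and $r\in\mathbb Q$.

We also use that subanalytic functions of one variable have power asymptotics, and that continuous subanalytic functions on compact sets are Hölder [17, §6].

**(T2) Uniformization and normal crossings** [17, Thm. 0.1, Cor. 4.9]. A compact subanalytic set is the image of a compact analytic manifold under an analytic map. An analytic function that vanishes identically on no component becomes, after composition with a proper surjective analytic map, locally a monomial times a nonvanishing analytic function.

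**(T3) Yao–Yao partitions** [18, Thm. 3, Prop. 4]. Let $\mu$ be a finite Borel measure on $\mathbb R^n$ that vanishes on hyperplanes. There are a point $x$ and $2^n$ cones $K_k$, each generated by $n$ vectors, with $\mu(x+K_k)=2^{-n}\mu(\mathbb R^n)$, such that every half-space $\{\langle\xi,\cdot\rangle\ge0\}$ contains some $K_k$.

**(T4) Definable functions** [19, 20]. The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal. Hence definable functions of one variable are eventually monotone, and definable functions on an open set are continuous outside a closed null set.

The ordered field of definable germs at $+\infty$ embeds in the field of logarithmic-exponential series, compatibly with real constants, the variable $x$ and $\log$. The latter field is an increasing union of subfields $\mathbb T_K$. Each $\mathbb T_K$ contains $\mathbb R$ and $\log_1x,\dots,\log_Kx$, and each of its unbounded elements exceeds a positive power of $\log_Kx$ in absolute value.

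### B.1 Volumes

A *log-monomial* is a function $\mathfrak m=\psi_0\prod_{j=1}^l\ell(\psi_j)$, where $\psi_0\ge0$ and $\psi_1,\dots,\psi_l\ge1$ are subanalytic.

**Lemma B.1.** *For a subanalytic family of subsets $Y_w$ of a fixed ball, $\operatorname{vol}Y_w$ is comparable to a finite sum of log-monomials in $w$.*

*Proof.* The indicator of the family is a log-monomial, and we integrate one variable at a time. It suffices to treat the integral in $y$ of a bounded log-monomial with bounded support in $y$.

Apply (T1) and discard the parts where $\psi_0=0$. Use $|y-\zeta|$ as the new variable $y$, which ranges over $(a,b)$ with $0\le a<b<\infty$. For $j\ge1$ we have $1\le\psi_j\asymp A_jy^{r_j}$. If $r_j>0$, this forces $a>0$ and
$$\ell(\psi_j)\asymp\ell(\max\{1,A_ja^{r_j}\})+\ell(y/a).$$
If $r_j<0$, then similarly $\ell(\psi_j)\asymp\ell(\max\{1,A_jb^{r_j}\})+\ell(b/y)$. If $r_j=0$, then $\ell(\psi_j)\asymp\ell(\max\{1,A_j\})$.

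Expanding the product leaves log-monomials in $w$ multiplied by integrals
$$\int_a^by^r\ell(y/a)^i\ell(b/y)^k\,dy\asymp\begin{cases}a^r(b-a),&b\le2a,\\ b^{r+1}\ell(b/a)^i,&b>2a,\ r>-1,\\ \ell(b/a)^{i+k+1},&b>2a,\ r=-1,\\ a^{r+1}\ell(b/a)^k,&b>2a,\ r<-1.\end{cases}$$
If $a=0$, then $i=0$ and $r>-1$, and the integral is comparable to $b^{r+1}$. The cases are subanalytic conditions on $w$, so their indicators can be absorbed in $\psi_0$. ∎

### B.2 A finite-dimensional form of the energy

Fix an open ball $B_0$. Since $F^*$ is superlinear, Lemma A.1 applies with $U=B_0$ and a large ball $Q$ about the origin. Choose a closed ball $B$ so large that restricting the integral in $\Lambda_N$ to $B$ changes $\Lambda_N$ by $o(1)$, uniformly on $Q$. Put
$$Y(\theta,s)=\{x\in B:F(x)-\langle\theta,x\rangle\le s\},\qquad V(\theta,s)=\operatorname{vol}Y(\theta,s).$$

**Lemma B.2** (One sublevel set suffices). *For large $N$ and every $\theta\in Q$, there is $s$ with $V(\theta,s)\ge N^{-C}$ and $\Lambda_N(\theta)\le-Ns+\log V(\theta,s)+C$.*

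*Proof.* Let $\chi(s)=e^{-Ns}V(\theta,s)$ and $s_0=\min_B(F-\langle\theta,\cdot\rangle)$. The integral over $B$ equals $N\int_{s_0}^\infty\chi$.

Apply Lemma B.1 to $V$, and apply (T1) in the variable $s$ to all functions that occur. This cuts $(s_0,\infty)$ into a number of intervals bounded independently of $\theta$. On each interval $(a,b)$, with center $\zeta$,
$$V(\theta,s')\le C\,V(\theta,s)\max\Big\{\frac{|s'-\zeta|}{|s-\zeta|},\frac{|s-\zeta|}{|s'-\zeta|}\Big\}^C.$$
The points within $1/N$ of an endpoint contribute at most $2\sup\chi$ to $N\int\chi$. For the other points $s'$, take $s=a+1/N$. Both $s$ and $s'$ are at distance at least $1/N$ from $\zeta$, so
$$\chi(s')\le C\chi(s)\,e^{-N(s'-s)}\big(1+N(s'-s)\big)^C.$$
Hence $N\int\chi\le C\sup\chi$.

Choose $s\ge s_0$ with $\chi(s)\ge\frac12\sup\chi$. Then $V(\theta,s)\ge V(\theta,s_0+1/N)/2e$. This is at least $N^{-C}$ by Hölder continuity of $F$. ∎

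A *piece* is a tuple $\Pi=(\theta,s,x,K_1,\dots,K_{2^n})$ with $\theta\in Q$, where the $K_k$ are cones generated by $n$ vectors that have the half-space property of (T3). We call $x$ its *apex* and put
$$V_k(\Pi)=\operatorname{vol}\big(Y(\theta,s)\cap(x+K_k)\big),\qquad V(\Pi)=\min_kV_k(\Pi),\qquad E(\Pi)=s+\langle\theta,x\rangle.$$
The pieces form a subanalytic family.

**Lemma B.3.** *If $V(\Pi)>0$, then $E(\Pi)\ge F^{**}(x)$. For large $N$, uniformly in $v\in B_0$,*
$$J_N(v)=\inf\sum_{i=0}^np_i\big[NE(\Pi_i)-\log V(\Pi_i)\big]+O(1).\tag{9}$$
*The infimum is over probability vectors $p$ and pieces with $V(\Pi_i)>0$ whose apexes satisfy $\sum p_ix_i=v$. The formula remains true under the restriction $V(\Pi_i)\ge N^{-C}$.*

*Proof.* Given $\theta'\in\mathbb R^n$, choose $K_k\subset\{\langle\theta'-\theta,\cdot\rangle\ge0\}$. Every $x'\in Y(\theta,s)\cap(x+K_k)$ satisfies
$$\langle\theta',x'\rangle-F(x')\ge\langle\theta'-\theta,x\rangle-s=\langle\theta',x\rangle-E(\Pi).$$
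This bounds $F^*(\theta')$ and $\Lambda_N(\theta')$ from below. Conjugating gives
$$F^{**}(x)\le E(\Pi),\qquad J_N(x)\le NE(\Pi)-\log V(\Pi).$$
By convexity, $J_N(v)$ is at most the infimum in (9).

Conversely, let $H(x)$ be the infimum of $NE(\Pi)-\log V(\Pi)$ over pieces with apex $x$ and $V(\Pi)\ge N^{-C}$. Since $H\ge J_N$, we have $H^*(N\theta)\le\Lambda_N(\theta)$.

For $\theta\in Q$, take $s$ from Lemma B.2 and apply (T3) to Lebesgue measure on $Y(\theta,s)$. The resulting piece has $V(\Pi)=2^{-n}V(\theta,s)$, so
$$H^*(N\theta)\ge-Ns+\log V(\Pi)\ge\Lambda_N(\theta)-C.$$
Lemma A.1 gives $H^{**}\le J_N+C$ on $B_0$. On this open set $H^{**}$ is finite, so it equals the convex hull of $H$. By Carathéodory's theorem, that hull is the restricted infimum in (9) [15, §§7, 17]. ∎

### B.3 Splitting off one logarithm

A *system* consists of a subanalytic set $X$, an unbounded subanalytic function $N:X\to[2,\infty)$, and an objective
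$$\Phi=-\sum_id_i\min_k\log\mathfrak m_{ik},\tag{10}$$
with finitely many indices $i$ and $k$. The $d_i\ge0$ are bounded and subanalytic. The $\mathfrak m_{ik}$ are log-monomials whose ingredients satisfy $\psi_0^{\pm1}\le N^C$ and $\psi_j\le N^C$. In particular, $|\Phi|\le C\log N$. Objectives of this form on finitely many disjoint sets combine into one on their union.

Let $\mathcal L$ be the real span of $\log_1,\log_2,\dots$. Every $P\in\mathcal L$ satisfies
$$|P(a)-P(b)|\le C|\log(a/b)|\qquad\text{for large }a,b.\tag{11}$$
Let $\mathcal C(X)$ be the set of $P\in\mathcal L$ for which $\Phi-P(N)$ is bounded below as $N\to\infty$ on $X$.

**Lemma B.4.** *For every system $X$ there are $\mu\in\mathbb R$ and a system $X'$ such that, for all $P\in\mathcal L$,*
$$\mu\log+P\circ\log\in\mathcal C(X)\iff P\in\mathcal C(X').$$

*Proof. Step 1: monomial coordinates.* Write $\mathfrak m_{ik}=\psi_{ik0}\prod_l\ell(\psi_{ikl})$, with at most $l_0$ logarithmic factors, and put $\psi_i=\min_k\psi_{ik0}$. For a large integer $C$, the functions
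$$1/N,\qquad N^{-C}\psi_i,\qquad\psi_i/\psi_{ik0},\qquad1/\psi_{ikl}\tag{12}$$
take values in $[N^{-2C},1]$.

Replace $X$ by the closure of its image under these functions and the $d_i$. This is a compact subanalytic set. On its part where $1/N>0$, the objective is a continuous function of the coordinates, so $\mathcal C(X)$ is unchanged.

Apply (T2). Discard the components on which $1/N\equiv0$, and make the product of the functions (12) locally monomial. Each factor is then locally monomial as well. By compactness and reflection of coordinates, we are reduced to finitely many cubes $[0,1]^d$. On each cube the $d_i$ are analytic, and every function in (12) is comparable to a monomial.

On one cube write $1/N\asymp\prod_{j\in I}w_j^{m_j}$, with $m_j>0$. Cubes with $I=\emptyset$ have bounded $N$ and are dropped. The other monomials involve only $j\in I$, because of the lower bound $N^{-2C}$. For $j\in I$ put $s_j=\log(1/w_j)$. Then
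$$\log N=\sum_jm_js_j+O(1),\qquad\Phi=\sum_j\gamma_j(w)s_j-\sum_id_i(w)\Gamma_i(s,s)+O(1),$$
where the $\gamma_j$ are analytic and
$$\Gamma_i(s,s')=\min_k\Big\{\langle r_{ik},s\rangle+\sum_l\log\big(1+\max_{j\in I_{ikl}}s'_j\big)\Big\}.$$
Here $I_{ikl}\subset I$, an empty maximum is zero, and the $r_{ik}$ have nonnegative integer entries. For each $i$ some $r_{ik}$ vanishes, because $\max_k\psi_i/\psi_{ik0}=1$.

It follows that $0\le\Gamma_i(s,s')\le l_0\log(1+|s'|_\infty)$. Terms above this level do not affect the minimum, so
$$\Gamma_i(s,s')=\Gamma_i(s\wedge a,s')\qquad\text{whenever }a\ge l_0\log(1+|s'|_\infty).\tag{13}$$
The symbols $\wedge$ and $\vee$ denote coordinatewise minimum and maximum.

Since $w_js_j$ is bounded, we may replace $\gamma_j$ by its value at $w_j=0$. Let $\mu$ be the minimum of $\gamma_j(w)/m_j$ over all cubes, all $j\in I$ and all $w$. With $\sigma_j=\gamma_j-\mu m_j\ge0$, we obtain
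$$\Phi-\mu\log N=\sum_j\sigma_j(w)s_j-\sum_id_i(w)\Gamma_i(s,s)+O(1).\tag{14}$$

*Step 2: the new system.* Let $D=3l_0+2$. For each cube, consider the triples $(L,w,\tau)$ with $L\ge2$, $w\in[0,1]^d$ and $\tau\in[0,L]^I$, such that $\max_j\tau_j=L$ and, for all $j\in I$,
$$w_j\ge L^{-D},\qquad w_j=L^{-D}\ \text{ if }\tau_j>0,\qquad\sigma_j(w)\tau_j\le1.$$
These conditions are subanalytic. Take $L$ as the parameter and
$$\Phi'=\sum_j\sigma_j(w)s_j-\sum_id_i(w)\Gamma_i(s,s\vee\tau)$$
as the objective.

The first sum is $-\sum\sigma_j\log w_j$, which has the form (10). Each logarithm in $\Gamma_i(s,s\vee\tau)$ with $I_{ikl}\neq\emptyset$ is the larger of
$$\log\ell\big(\max_{j\in I_{ikl}}1/w_j\big)\qquad\text{and}\qquad\log\big(1+\max_{j\in I_{ikl}}\tau_j\big).$$
Choosing one of the two in every place gives an objective of the form (10). Since $d_i\ge0$, $\Phi'$ is the minimum over these choices. Let $X'$ be the disjoint union over all cubes and choices. Then $P\in\mathcal C(X')$ exactly when $\Phi'-P(L)$ is bounded below as $L\to\infty$.

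To see that $L$ is unbounded, choose $j$ and $w^0$ with $\sigma_j(w^0)=0$ and $w_j^0=0$. Replace each coordinate $w^0_i$, $i\in I$, by $w^0_i\vee L^{-D}$. Set $\tau_j=L$ and all other $\tau_i=0$. Then $\sigma_j(w)\tau_j\le CL^{1-D}\le1$ for large $L$.

*Step 3: from $X'$ to $X$.* Given $(L,w,\tau)$ with $L$ large, put $\hat s=s+\tau$. Let $\hat w_j=e^{-\hat s_j}$ for $j\in I$, and leave the other coordinates of $w$ unchanged. Then
$$|\hat w-w|_\infty\le L^{-D},\qquad\log N(\hat w)\asymp L,\qquad s=\hat s\wedge D\log L.$$
The functions $\sigma_j$ and $d_i$ are Lipschitz, $0\le\sigma_j(w)\tau_j\le1$, and $s\vee\tau\le\hat s\le2(s\vee\tau)$. So (13) and (14) give
$$\Phi(\hat w)-\mu\log N(\hat w)=\Phi'+O(1).$$
Together with (11), this proves the forward implication.

*Step 4: from $X$ to $X'$.* Let $P\in\mathcal C(X')$. Take a point $\hat w$ with logarithmic coordinates $\hat s$, for which $L_0=|\hat s|_\infty\asymp\log N$ is large. Put
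$$y_j=(\hat s_j-D\log L_0)_+,\qquad T=1+\sum_j\sigma_j(\hat w)y_j.$$
If $T\ge\sqrt{L_0}$, then (14) gives $\Phi-\mu\log N-P(\log N)\ge\sqrt{L_0}-C\log L_0$, which is bounded below.

Otherwise put
$$\tau=\frac y{2T},\qquad L=|\tau|_\infty,\qquad s=\hat s\wedge D\log L,$$
and define $w$ from $s$ as before. Then $\sqrt{L_0}/4\le L_0/4T\le L\le L_0$ and $|w-\hat w|_\infty\le L^{-D}$. If $\tau_j>0$, then $w_j=L^{-D}$. Also $\sigma_j(w)\tau_j\le\frac12+CL^{1-D}\le1$. Thus $(L,w,\tau)$ is admissible.

Since $\hat s\ge y+s$,
$$\sum_j\sigma_j(\hat w)\hat s_j\ge T+\sum_j\sigma_j(w)s_j-C.$$
Since $\log(1+L_0)\le3\log L$, identity (13) applies, and $\hat s\le2T\tau+3s$. Hence
$$\Gamma_i(\hat s,\hat s)=\Gamma_i(s,\hat s)\le\Gamma_i(s,s\vee\tau)+l_0\log(5T).$$
By (11), $P(\log N)\le P(L)+C\log T+C$. Inserting these three bounds in (14) yields
$$\Phi(\hat w)-\mu\log N-P(\log N)\ge\Phi'-P(L)+T-C\log T-C.$$
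The right side is bounded below, which proves the reverse implication. ∎

### B.4 Proof of Theorem 5.1

*Step 1: a definable approximation.* Choose $B_0\supset S$. Let $m_*=\min_S(f+h_tg)$ and
$$\Delta(N)=\min_S\{N(f+h_tg)+\mathcal E_\lambda\}-Nm_*+b_N=\min_{v\in S}\Big\{J_N(v)+N\Big(f(v)-\frac{|v|^2}{2t}-m_*\Big)\Big\}.$$
Since $g$ is locally Hölder, Corollary 3.2 gives $\Delta(N)=O(\log N)$.

By Lemma B.1, each $V_k$ is comparable to the largest of finitely many log-monomials. A *configuration* $w$ consists of:

- a probability vector $p$ and pieces $\Pi_0,\dots,\Pi_n$ with $v=\sum p_ix_i\in S$;
- for each $(i,k)$, a choice $\mathfrak m_{ik}$ of one of the log-monomials for $V_k(\Pi_i)$, with $\mathfrak m_{ik}>0$.

The configurations form a subanalytic set. Put
$$\sigma(w)=f(v)+\sum_ip_iE(\Pi_i)-\frac{|v|^2}{2t}-m_*,\qquad\Phi(w)=-\sum_ip_i\min_k\log\mathfrak m_{ik}.$$
The $\mathfrak m_{ik}$ are bounded, so $\Phi\ge-C$. By Lemma B.3, $\sigma\ge0$, and the definable function
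$$\Psi(N)=\inf_w\{N\sigma(w)+\Phi(w)\}$$
equals $\Delta(N)+O(1)$. By the same lemma, the infimum is attained up to $O(1)$ at configurations $w_N$ with all $\mathfrak m_{ik}\ge N^{-C}$.

*Step 2: polynomial bounds.* Let $\mathfrak m=\psi_0\prod\ell(\psi_j)$ be one of these bounded positive log-monomials. Then $\psi_0$ is bounded. The function $\epsilon\mapsto\sup\{\psi_j:\psi_0\ge\epsilon\}$ is finite and subanalytic, so $\psi_j\le C\psi_0^{-C}$. This gives $\mathfrak m\le C\psi_0^{1/2}$. Hence all $\psi_0^{\pm1}$ and $\psi_j$ are at most $N^{C_1}$ at $w_N$, for some integer $C_1$.

*Step 3: a system with the same lower bounds.* Let $X$ be the set of pairs $(N,w)$ with $N\ge2$, $N\sigma(w)\le1$, and all $\psi_0^{\pm1}$ and $\psi_j$ at most $N^{2C_1}$.

Put $T=1+N\sigma(w_N)$. By Step 1, $T=O(\log N)$. Thus $(N/T,w_N)\in X$ for large $N$, and $X$ is a system with objective $\Phi$.

On $X$ we have $\Phi\ge\Psi(N)-1$. Conversely, (11) gives
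$$\Psi(N)-P(N)\ge\Phi(w_N)-P(N/T)+T-C\log T-C.$$
Therefore $P\in\mathcal C(X)$ if and only if $\Psi-P$ is bounded below at infinity.

*Step 4: iteration and termination.* Applying Lemma B.4 repeatedly gives numbers $\mu_1,\mu_2,\dots$ and systems $X^{(K)}$. With $P_K=\sum_{k\le K}\mu_k\log_k$,
$$P_K+P\circ\log_K\in\mathcal C(X)\iff P\in\mathcal C(X^{(K)}).$$
The objective of a system is bounded by a multiple of the logarithm of its unbounded parameter. So for a large constant $C_K$, the set $\mathcal C(X^{(K)})$ contains $-C_K\log$ but not $C_K\log$.

Hence $\Psi-P_K+C_K\log_{K+1}$ is bounded below at infinity, while $\Psi-P_K-C_K\log_{K+1}$ is not. The latter is eventually monotone by (T4), so it tends to $-\infty$. We conclude that
$$\Psi=P_K+O(\log_{K+1})\qquad\text{for every }K.$$

Choose $K$ so that the germ of $\Psi$ lies in $\mathbb T_K$. Then $\Psi-P_K\in\mathbb T_K$, and it is smaller in absolute value than every positive power of $\log_K$. By (T4), it is bounded.

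Finally, $\log N=2\log\lambda$, $b_N=n\log\lambda+O(1)$, and $\log_kN=\log_k\lambda+O(1)$ for $k\ge2$. This proves (i).

*Step 5: lower bound on the first coefficient.* Put
$$A(v)=\lim_{N\to\infty}\frac{\mathcal E_\lambda(v)+b_N}{\log N}=\frac{a_1(v)+n}2.$$
Let $\kappa(x,\delta)$ be the inner limit in the definition of $\kappa(x)$. It exists by Lemma B.1, is bounded by Hölder continuity, and increases as $\delta\downarrow0$. Since $\kappa(x')\ge\kappa(x,\delta)$ for $x'\in M\cap B(x,\delta)$, the function $\kappa$ is lower semicontinuous on the compact set $M$. Its convex envelope is therefore closed, and
$$\hat\kappa(v):=\min_{\text{blends at }v}\sum_jp_j\kappa(x_j)=\sup_\eta\min_{x\in M}\{\kappa(x)-\langle\eta,x-v\rangle\}.$$

Fix $\eta$ and $\epsilon>0$, and use $\xi=\eta\log N$ in (6). Cover $M$ by finitely many balls $B(x,\delta_x)$, $x\in M$, with $\kappa(x,\delta_x)\ge\kappa(x)-\epsilon$ and $|\eta|\delta_x\le\epsilon$. The integral over such a ball is at most
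$$N^{\langle\eta,x-v\rangle-\kappa(x)+2\epsilon+o(1)},$$
and the rest is exponentially small. Letting $\epsilon\to0$ and optimizing $\eta$ gives $A(v)\ge\hat\kappa(v)$.

*Step 6: upper bound almost everywhere.* Take a minimizing blend. Mix the uniform laws on the sets $B(x_j,\delta)\cap\{\phi\le1/N\}$ with the weights $p_j$. The mean $v'$ is within $\delta$ of $v$. Since $F^{**}$ dominates the affine function $F-\phi$, Proposition 2.1(i) and convexity give
$$\mathcal E_\lambda(v')+b_N\le(\hat\kappa(v)+o(1))\log N.$$
Letting $\delta\to0$ slowly, we obtain points $v_N\to v$ that satisfy the same bound.

It remains to show that, for almost every $v$, the ratio $(\mathcal E_\lambda(v_N)+b_N)/\log N$ tends to $A(v)$ whenever $v_N\to v$. Step 1 with $S=\{v\}$ and $f=0$ gives a jointly definable function $\Psi(N,v)$ that equals $\mathcal E_\lambda(v)+b_N+O(1)$, uniformly on $B_0$. Hence $A$ is definable on $B_0$. So are the finite functions
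$$N_k(v)=\inf\Big\{N_0\ge2:\ \Big|\frac{\Psi(N,v)}{\log N}-A(v)\Big|\le\frac1k\ \text{ for all }N\ge N_0\Big\},\qquad k\ge1.$$
By (T4), almost every $v\in B_0$ is a continuity point of $A$ and of every $N_k$. The required convergence holds at such points, so $A(v)\le\hat\kappa(v)$ there. Since $B_0$ was arbitrary, this proves (ii). ∎

## References

[1] W. Liang, C. Wen, J. Lu. The prior-force family of implicit denoiser priors and its decisions in linear inverse problems. arXiv:2611.00183, 2026.

[2] R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.* 59 (2011).

[3] H. Pritchard, R. Parhi. Nonasymptotic convergence rates for plug-and-play methods with MMSE denoisers. Preprint, 2025.

[4] J. Darbon, G. P. Langlois. On Bayesian posterior mean estimators in imaging sciences and Hamilton–Jacobi partial differential equations. *J. Math. Imaging Vision* 63 (2021).

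[5] Y. Fujimoto, L. O'Raifeartaigh, G. Parravicini. Effective potential for non-convex potentials. *Nuclear Phys. B* 212 (1983).

[6] P. Millington, P. M. Saffin. Visualising quantum effective action calculations in zero dimensions. arXiv:1905.09674, 2019.

[7] C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. *Ann. Probab.* 8 (1980).

[8] R. Cominetti, J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Program.* 67 (1994).

[9] L. Nenna, B. Pass, P. Pegon, L. Tocquec. First-order Γ-expansion for entropic optimal transport with non-degenerate costs. arXiv:2610.10257, 2026.

[10] M. Carlsson. On convex envelopes and regularization of non-convex functionals without moving global minima. *J. Optim. Theory Appl.* 183 (2019).

[11] V. I. Arnold, S. M. Gusein-Zade, A. N. Varchenko. *Singularities of Differentiable Maps*, Vol. II. Birkhäuser, 1988.

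[12] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[13] G. Comte, J.-M. Lion, J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44 (2000).

[14] S. Brazitikos, G. Chasapis. Sharp estimates for the Cramér transform of log-concave measures and geometric applications. arXiv:2405.07253, 2024.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] R. Cluckers, D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156 (2011); arXiv:0911.4373.

[17] E. Bierstone, P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67 (1988).

[18] J. Lehec. On the Yao–Yao partition theorem. *Arch. Math.* 92 (2009); arXiv:1011.2123.

[19] L. van den Dries, A. Macintyre, D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.* 140 (1994).

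[20] L. van den Dries, A. Macintyre, D. Marker. Logarithmic-exponential power series. *J. London Math. Soc.* 56 (1997).
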